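\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rce}{R_{\mathrm{ce}}}
\newcommand{\Rdd}{R_{\mathrm{dd}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning from any diverse distribution:\\ universality, gentle finetuning \& a threshold at $\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform training data are a worst-case optimal preparation for diverse test distributions. They are rarely available, and no reweighting can create them from data that miss most of the domain. We prove that in high dimension, entropy can take the place of uniformity. Consider Bayesian learning from $n$ examples on the unit sphere of $\mathbb{R}^d$ with an arbitrary rotation-invariant prior, with no assumption of smoothness or parametric form. Every training distribution whose entropy is within $o(\sqrt{d/\log(nd)})$ nats of the maximum reveals as much about the target as the uniform distribution, up to a factor $1+o(1)$. Pretraining on one such distribution and finetuning on $o(n)$ examples from another therefore recovers the uniform learning curve. For $n$ polynomial in $d$, the two supports may be disjoint and may each fill only an $\exp(-d^{0.49})$ fraction of the domain. We obtain this for the cross-entropy, the classification error and the distributionally diverse risk. Finetuning cannot be omitted, and universality fails at entropy gaps of order $\sqrt d$.
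\end{abstract}

\section{Introduction}

Diverse data are widely believed to produce models that transfer, and entropy has been found to predict out-of-distribution performance~\cite{vedantam}. General theories of covariate shift ask for something much stronger than diversity, namely that the training distribution cover the test distribution.

Loukas, Martinkus, Wagstaff and Cho~\cite{loukas} proposed to build the theory on entropy itself. They call a distribution diverse if its entropy is within a gap $\gamma$ of the uniform one. They show that, at equal in-distribution error, uniform training gives the best worst-case guarantee over diverse test distributions. For non-uniform data, their rebalancing bound pays the $\ell_1$ distance between the reweighted training density and the uniform one. If the data occupy an $e^{-\gamma}$ fraction of the domain, this distance is at least $1-e^{-\gamma}$ for all weights. Their work thus leaves a basic question open: \emph{does training data have to be uniform, or is it enough that it be diverse?}

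We answer this question for Bayesian learning on the sphere in $\mathbb{R}^d$. The only structural assumption is that the prior has no preferred direction. The target may be discontinuous, the labels may be noiseless, and the training density may be arbitrarily irregular.

Section~\ref{sec:universal} shows that all distributions with $\gamma\ll\sqrt{d/\log(nd)}$ are equally informative. It also shows that this fails at $\gamma=c\sqrt d$ for every $c>0$, so the range is optimal up to the logarithm.

Section~\ref{sec:finetune} then turns to prediction. A model pretrained on diverse data can be no better than chance on other diverse data. However, it lacks very little information. A vanishing fraction of finetuning examples, which move the posterior far less than pretraining did, brings it to the level of uniform training.

Earlier guarantees for transfer without overlap, and earlier universality theorems, rely on the form of the model, typically linear or polynomial. To our knowledge, these are the first that hold for every isotropic prior under a condition on entropy alone. Appendix~\ref{app:related} gives a fuller comparison and credits the tools we use.

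\section{Learning from diverse data}

Let $\X$ be the unit sphere of $\mathbb{R}^d$, $d\ge3$, and let $u$ be the uniform distribution on it. As in~\cite{loukas}, the diverse distributions are
\[
\Q_\gamma=\{p: H(p)\ge H(u)-\gamma\}=\{p:\KL(p\|u)\le\gamma\}.
\]
The \emph{distributionally diverse (DD) risk} $r_{\mathrm{dd}}(f;\gamma)$ of a classifier $f$ is its largest error probability under a distribution in $\Q_\gamma$. Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

A target $f^*$ assigns a label distribution $f^*(\cdot\,|\,x)$ on a standard Borel space $\Y$ to each input. It is drawn from a prior, independently of the inputs, and is jointly measurable in $x$ and the randomness of the prior. Labels are independent given $f^*$ and the inputs. Deterministic labels are a special case. The prior is \emph{isotropic} if $x\mapsto f^*(\cdot\,|\,Ux)$ has the same law as $f^*$ for every rotation $U$. For example, a network whose first layer is dense with i.i.d.\ centered Gaussian weights, independent of the other layers, defines an isotropic prior whatever its depth, width and activations.

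For a finite multiset $A$ of inputs, let $F(A)=I(f^*;y_A)$ be the mutual information between the target and the labels at $A$. We write $p^nq^k$ for a training set of $n$ examples from $p$ and $k$ from $q$, all drawn independently, and set
\[
I(p^nq^k)=\E_{A\sim p^nq^k}F(A),\qquad I_n=I(u^n).
\]
Throughout we assume $I_1<\infty$, which is automatic when $\Y$ is finite.

Information determines the learning curve~\cite{hks}. The smallest expected excess cross-entropy on $q$ is attained by the posterior predictive distribution and equals
\begin{equation}\label{eq:curve}
\Rce(p^nq^k;q)=I(p^nq^{k+1})-I(p^nq^k).
\end{equation}
Our benchmark is the uniform learning curve $R_n=\Rce(u^n;u)=I_{n+1}-I_n$. For deterministic labels, $R_{01}(p^nq^k;q)$ and $\Rdd(p^nq^k;\gamma')$ denote the smallest expected error on $q$ and the smallest expected DD risk at gap $\gamma'$ that a learner can attain. All expectations include the draw of $f^*$.

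The results are governed by a single parameter,
\begin{equation}\label{eq:eta}
\eta=\left(\frac{(1+\gamma)^2\log(nd)}{d}\right)^{1/8}+\frac1{\sqrt n}\,.
\end{equation}

\section{Diverse is as good as uniform, up to a threshold}\label{sec:universal}

This section shows that the details of a diverse training distribution do not affect how much is learned from it. We then determine the entropy gap at which they start to matter.

\subsection{All diverse distributions are equally informative}

\begin{theorem}\label{thm:main}
For every isotropic prior, all $p,q\in\Q_\gamma$, all $n\ge1$ and all $0\le k\le2n$,
\[
\bigl|I(p^nq^k)-I_{n+k}\bigr|\le C\eta\,I_n .
\]
In particular, $I(p^n)=(1+o(1))I_n$ whenever $n\to\infty$ and $1+\gamma=o\bigl(\sqrt{d/\log(nd)}\bigr)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The error is relative, and $\eta$ depends neither on the prior nor on the label space. The sample size may be as large as $\exp(d^{\,a})$, provided that $a<1$ and $\gamma=o(d^{(1-a)/2})$.

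The idea is to carry $p$ to $u$ by the heat flow, which amounts to giving each example its own small random rotation. If all examples received the \emph{same} rotation, isotropy would leave the information unchanged. The two operations differ only in how they move pairs of examples. Two diverse inputs have inner product about $1/\sqrt d$, so a common rotation already moves them almost independently. The information therefore changes at a relative rate of about $1/\sqrt d$ times the Fisher information of the current density. Along the flow, the Fisher information integrates to the entropy gap. This is where the ratio $\gamma/\sqrt d$ comes from.

Isotropy can also be read as a statement about the shift. Take \emph{any} prior, and apply one uniformly random rotation $U$, known to the learner, to both $p$ and $q$. Then Theorem~\ref{thm:main} and Theorem~\ref{thm:finetune} below hold on average over $U$, because their proofs apply to $A\mapsto\E_UF(UA)$.

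\subsection{The threshold is $\sqrt d$}

The scale $\sqrt d$ is not an artifact of the argument.

\begin{theorem}\label{thm:sharp}
For every $c>0$ there is $c'>0$ such that, for all large $d$, some $p\in\Q_{c\sqrt d}$ has the following property. For every $n\ge2$ there is an isotropic prior on deterministic targets, with a finite label set, for which $I_n>0$ and
\[
I(p^n)\le(1-c')I_n .
\]
There is another such prior for which $I(p^n)\ge(1+c')I_n$.
\end{theorem}

A gap of order $\sqrt d$ is just enough to bias the sign of the inner product of two training inputs. Appendix~\ref{app:sharp} constructs targets for which this sign controls the redundancy between two labels.

\section{Generalizing from one diverse distribution to another}\label{sec:finetune}

Two training sets can carry equal amounts of information without carrying the same information. Theorem~\ref{thm:main} says more, because it also applies to their union. We now use this to bound the test loss.

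\subsection{Approach 0: skip finetuning}

Pretraining alone can fail completely, even at a logarithmic entropy gap.

\begin{proposition}\label{prop:zero}
For $n=d^2$ there are isotropic priors on binary classifiers and distributions $p\in\Q_{4\log d}$ such that, as $d\to\infty$,
\[
R_{01}(u^n;u)\to0,\qquad R_{01}(p^n;u)\to\tfrac12,\qquad R_{01}(p^nu^k;u)\to0\quad\text{for }k=\lceil d^{0.9}\rceil .
\]
\end{proposition}

In this example, given in Appendix~\ref{app:zero}, pretraining leaves a single parameter undetermined, and that is enough to ruin the predictions. The last limit is an instance of the next theorem, which shows that such failures are always cheap to repair.

\subsection{Approach 1: gentle finetuning on the test distribution}

\begin{theorem}\label{thm:finetune}
For every isotropic prior, all $p,q\in\Q_\gamma$ and all $1\le k\le n$,
\[
R_{n+2k}-C\eta\,\frac{I_n}{k}\;\le\;\Rce(p^nq^k;q)\;\le\;R_n+C\eta\,\frac{I_n}{k}.
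\]
The posteriors $\pi_{\mathrm{pre}}$ and $\pi_{\mathrm{fine}}$, before and after the $k$ examples from $q$, satisfy
\[
\E\,\KL(\pi_{\mathrm{fine}}\|\pi_{\mathrm{pre}})\le\Bigl(\frac kn+C\eta\Bigr)I_n .
\]
\end{theorem}

See Appendix~\ref{app:finetune} for the proof. To interpret the bound, let $\eta$ be small and take $k=\lceil\sqrt\eta\,n\rceil$. The error term is then $O(\sqrt\eta)$ times $I_n/n$, the average of $R_0,\dots,R_{n-1}$. Under a scaling law $R_j\asymp(j+1)^{-\alpha}$ with $\alpha<1$, this average is $O(R_n)$, and so
\[
\Rce(p^nq^k;q)\le\bigl(1+O(\sqrt\eta)\bigr)R_n .
\]
Both the exponent and the leading constant of the law survive the shift. The lower bound, applied with $p=q$, shows that drawing the entire training set from the test distribution does not beat the uniform curve either.

The last inequality supports the gentle finetuning advocated in~\cite{loukas}. There, staying close to the pretrained model is a hypothesis of the bound. Here it is a conclusion: pretraining moves the posterior by about $I_n$ nats, and optimal finetuning by $O(\sqrt\eta)I_n$.

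\subsection{Approach 2: gentle finetuning on uniform samples}

If the test distribution is unknown, one can finetune on uniform samples and ask for small DD risk. This requires passing from the cross-entropy to the zero-one loss. The next theorem does so for both approaches.

\begin{theorem}\label{thm:dd}
Fix a finite label set $\Y$, $\delta\in(0,1)$ and $\gamma'\ge0$. There is $\eta_0>0$, depending only on these, such that the following holds whenever $\eta\le\eta_0$. For every isotropic prior on deterministic targets, all $p,q\in\Q_\gamma$ and $k=\lceil\delta n\rceil$,
\begin{align*}
R_{01}(u^{n+2k};u)-\delta&\;\le\;R_{01}(p^nq^k;q)\;\le\;R_{01}(u^n;u)+\delta,\\
\Rdd(u^{n+2k};\gamma')-\delta&\;\le\;\Rdd(p^nu^k;\gamma')\;\le\;\Rdd(u^n;\gamma')+\delta .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:dd}. Letting $\delta\to0$ slowly, the DD risk of uniform training can be reached with a training set of which only a vanishing fraction is uniform. The rest may come from any sufficiently diverse source. The Bayesian learner does not need to know $p$, so it avoids the density estimation that~\cite{loukas} found to be the weak point of rebalancing.

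\subsection{Pitfalls}

The results concern optimal Bayesian learners and say nothing about computation or misspecification, where rebalancing may well help. Some symmetry is needed: if the target is chosen independently on two fixed hemispheres, data from one reveal nothing about the other. The exponent $1/8$ in~\eqref{eq:eta} is not optimized, and Theorem~\ref{thm:dd} gives no explicit rate.

The two gaps in Theorem~\ref{thm:dd} play different roles. The gap $\gamma$ constrains distributions fixed in advance and may grow with $d$. The gap $\gamma'$ constrains an adversary who sees the classifier's mistakes and is held constant. Against that adversary, the uniform error must still be below $e^{-\gamma'}$, as shown in~\cite{loukas}.

Finally, Theorem~\ref{thm:sharp} uses very large label sets. We do not know whether binary labels tolerate a gap beyond $\sqrt d$.

\section{Conclusion}

For isotropic learning problems, entropy is enough to certify a training distribution. Below an entropy gap of about $\sqrt d$, every source of data follows the uniform learning curve, and a little finetuning makes the sources interchangeable. At a gap of order $\sqrt d$ this universality ends. Natural next steps are the threshold for binary labels and discrete domains such as token sequences, which have no infinitesimal rotations.

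\begin{thebibliography}{99}
\bibitem{vedantam} R. Vedantam, D. Lopez-Paz, D. Schwab. An empirical investigation of domain generalization with empirical risk minimizers. \emph{NeurIPS}, 2021.
\bibitem{loukas} A. Loukas, K. Martinkus, E. Wagstaff, K. Cho. Generalizing to any diverse distribution: uniformity, gentle finetuning and rebalancing. arXiv:2410.05980, 2024.
\bibitem{hks} D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 1994.
\bibitem{cmm} C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. \emph{NeurIPS}, 2010.
\bibitem{mpw} C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.}, 2023.
\bibitem{cd} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 2018.
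\bibitem{hk} S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. \emph{NeurIPS}, 2019.
\bibitem{kzz} A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
\bibitem{wu} J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. arXiv:2208.01857, 2022.
\bibitem{km} S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem{ms} A. Montanari, B. Saeed. Universality of empirical risk minimization. arXiv:2202.08832, 2022.
\bibitem{dandi} Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933, 2023.
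\bibitem{pesce} L. Pesce, F. Krzakala, B. Loureiro, L. Stephan. Are Gaussian data all you need? Extents and limits of universality in high-dimensional generalized linear estimation. arXiv:2302.08923, 2023.
\bibitem{ghane} R. Ghane, D. Akhtiamov, B. Hassibi. Universality in transfer learning for linear models. arXiv:2410.02164, 2024.
\bibitem{kg} A. Krause, C. Guestrin. Near-optimal nonmyopic value of information in graphical models. \emph{UAI}, 2005.
\bibitem{last} G. Last. Perturbation analysis of Poisson processes. \emph{Bernoulli}, 2014.
\bibitem{kireeva} A. Kireeva, J.-C. Mourrat. Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129, 2023.
\bibitem{gorle} A. Gorle, T. Weissman. Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737, 2026.
\bibitem{beckner} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS} 89:4816--4819, 1992.
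\bibitem{kr} B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem{aa} B. Applebaum, B. Arkis. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. \emph{TCC}, 2018.
\bibitem{pin} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\textbf{Covariate shift.} Guarantees based on importance weighting need the density ratio, or one of its moments, to be bounded~\cite{cmm,mpw}. Importance sampling needs a sample size exponential in the relative entropy~\cite{cd}. Our training and test distributions may be mutually singular. Transfer exponents~\cite{hk} also allow this, but they are a joint condition on the two distributions and the hypothesis class. Transfer beyond bounded ratios is known for low-degree polynomials~\cite{kzz}, and pretraining followed by finetuning has been analyzed for linear regression~\cite{wu}. These works give guarantees for individual targets. We average over the target and in exchange need no structure beyond isotropy.

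\textbf{Universality.} Insensitivity to the input distribution is known for Bayesian linear and generalized linear models~\cite{km,barbier}, for empirical risk minimization~\cite{ms,dandi,pesce}, and for transfer in linear models~\cite{ghane}. There the model depends on a few linear functionals of the features, which are compared with Gaussians. Some of these theorems cover inputs that ours do not, such as discrete ones, and they often give formulas for the limit. Theorem~\ref{thm:main} covers arbitrary isotropic models and superpolynomial sample sizes, without requiring the learning curve to be known.

\textbf{Tools.} Submodularity of information is standard~\cite{kg}, as is differentiation in the intensity of a Poisson process~\cite{last}. Derivatives of Poissonized information are studied in~\cite{kireeva,gorle}. The former shows that information need not be concave in the sampling intensities, and our proof does not use such concavity. Differentiating a symmetry, as we do in~\eqref{eq:ward}, is what physicists call a Ward identity. We use Beckner's hypercontractive inequality~\cite{beckner}; Klartag and Regev~\cite{kr} used spherical hypercontractivity to show that random equators sample small sets well. Theorem~\ref{thm:sharp} adapts an idea of Applebaum and Arkis~\cite{aa}, that very long secrets can encode any predicate at constant rate, and implements it with Pauli-type operators. The variance bound in Appendix~\ref{app:dd} is the pinning argument of~\cite{pin}.

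\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For later use we allow each input to carry a mark from a finite set $M$. In this proof $M$ is a single point. Write $z=(x,m)\in\X\times M$, and let $dz$ be the product of $u$ with a probability distribution on $M$. Densities are taken with respect to $dz$, so the uniform density is $1$.

Call a measurable function $F$ of finite multisets \emph{$B$-admissible} if $F(\emptyset)=0$, if $F$ is unchanged when one rotation is applied to all inputs, and if for all $A,z,z'$,
\[
0\le F(A+z'+z)-F(A+z')\le F(A+z)-F(A)\le B .
\]
The information $F(A)=I(f^*;y_A)$ is $I_1$-admissible. Indeed, conditional independence gives
\[
F(A+x)-F(A)=I(f^*;y_x\,|\,y_A)=I_1-I(y_x;y_A),
\]
which is nonnegative and nonincreasing in $A$.

For an integrable $\nu\ge0$, let $D_\nu$ be a Poisson process with intensity $\nu$, and put
\[
\I(\nu)=\E F(D_\nu)=e^{-\int\nu}\sum_{j\ge0}\frac1{j!}\int F(z_1+\dots+z_j)\prod_{i\le j}\nu(z_i)\,dz_i .
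\]
Since $0\le F(A)\le B|A|$, this series is smooth on $L^1$ and can be differentiated term by term. The first derivative of $\I$ has kernel $\varphi_\nu$, and the derivative of $\varphi_\nu(z)$ has kernel $-K_\nu(z,\cdot)$, where
\begin{align*}
\varphi_\nu(z)&=\E\bigl[F(D_\nu+z)-F(D_\nu)\bigr]\in[0,B],\\
K_\nu(z,z')&=\E\bigl[F(D_\nu+z)+F(D_\nu+z')-F(D_\nu+z+z')-F(D_\nu)\bigr]\in[0,B].
\end{align*}
In particular, $\I$ is $B$-Lipschitz in $L^1$, nondecreasing, and concave along nonnegative directions. The heart of the proof is an additive bound, proved in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
Let $F$ be $B$-admissible. Let $p\ge0$ satisfy $\int p(x,m)\,du(x)=1$ for each $m$ and $\int p\log p\,dz\le\gamma$. Then for $T\ge1$ and $0\le t\le T$,
\[
|\I(tp)-\I(t\cdot 1)|\le50\,\varepsilon Bt,\qquad\text{where}\quad\varepsilon=\left(\frac{(1+\gamma)^2\log(Td)}{d}\right)^{1/4}.
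\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{From additive to relative error.} Take $T=3n$ and $\xi=\min\{50\varepsilon,1\}$, so that $\sqrt\xi\le C\eta$. The lemma holds with $\xi$ in place of $50\varepsilon$, since both of its terms lie in $[0,Bt]$. For $p\in\Q_\gamma$ put $h(t)=\I(tu)$ and $G(a,b)=\I(au+bp)$. The function $h$ is concave and nondecreasing with $h(0)=0$, so $h'(a)\le h(a)/a$.

The function $A\mapsto\E[F(D_{au}+A)-F(D_{au})]$ is $h'(a)$-admissible, because $\varphi_{au}$ is constant by isotropy and hence equals $h'(a)$. Applying the lemma to it gives
\begin{equation}\label{eq:cond}
|G(a,b)-h(a+b)|\le\xi\,b\,h'(a)\qquad(a\ge0,\ 0\le b\le T).
\end{equation}
Fix $0<t\le T$ and let $s=\sqrt\xi$. Then $\xi t\,h'(st)\le s\,h(t)$ and $h(t)\le h(t+st)\le(1+s)h(t)$, so
\begin{equation}\label{eq:floor}
(1-s)h(t)\le G(st,t)\le(1+2s)h(t).
\end{equation}
We next remove the added uniform samples. For $0<a\le st$ let $b=a/s\le t$. Using $K\ge0$, then concavity in $a$, then~\eqref{eq:cond} twice,
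\[
\partial_aG(a,t)\le\partial_aG(a,b)\le\frac{G(a,b)-G(a/2,b)}{a/2}\le h'(a/s)+4s\,h'(a/2).
\]
Integrating over $a\in(0,st)$ gives $0\le G(st,t)-G(0,t)\le9s\,h(t)$. Together with~\eqref{eq:floor},
\begin{equation}\label{eq:rel}
|\I(tp)-h(t)|\le10\sqrt\xi\,h(t)\qquad(p\in\Q_\gamma,\ t\le3n).
\end{equation}

\textbf{Fixed sample sizes.} If $b$ is concave and nondecreasing on the nonnegative integers and $J$ is Poisson with integer mean $j\ge1$, then
\begin{equation}\label{eq:depois}
b(j)-\frac{b(j)-b(0)}{2\sqrt j}\le\E\,b(J)\le b(j).
\end{equation}
The upper bound is Jensen's inequality. The lower bound follows from $b(J)\ge b(j)-(b(j)-b(0))(j-J)_+/j$ and $\E(j-J)_+\le\sqrt j/2$.

Let $V=\I(np+kq)$. The set $\Q_\gamma$ is convex and $I_{3n}\le3I_n$. Hence~\eqref{eq:rel} and~\eqref{eq:depois} give $V=I_{n+k}+O(\eta I_n)$ and $V\le CI_n$. By admissibility, $I(p^nq^k)$ is concave and nondecreasing in each of $n$ and $k$. Writing $W=I(p^nq^k)-I(p^n)$ and applying~\eqref{eq:depois} in each argument, we get
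\begin{equation}\label{eq:two}
V\le I(p^nq^k)\le\bigl(1+n^{-1/2}\bigr)V+\frac{W}{2\sqrt k},
\end{equation}
where the last term is absent if $k=0$. This proves the case $k=0$. For $k\ge1$, subtract $I(p^n)=I_n+O(\eta I_n)$ from the upper bound to find
\[
W/2\le I_{n+k}-I_n+O(\eta I_n)\le(k/n)I_n+O(\eta I_n).
\]
Thus $W/(2\sqrt k)\le(\sqrt k/n)I_n+O(\eta I_n)=O(\eta I_n)$, and~\eqref{eq:two} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

We use two known inequalities. The first is the cap bound $u(|\ip xe|>\theta)\le2e^{-d\theta^2/2}$, valid for every unit vector $e$~\cite{ball}. The second concerns the Poisson kernel
\[
P_r(x,x')=(1-r^2)\bigl(1-2r\ip x{x'}+r^2\bigr)^{-d/2},\qquad 0<r<1 .
\]
Beckner~\cite{beckner} proved that for $1<\alpha\le\beta<\infty$ it is a contraction from $L^\alpha(u)$ to $L^\beta(u)$ if $r^2\le(\alpha-1)/(\beta-1)$. Taking $\alpha=1+r$ and $\beta=1+1/r$, H\"older's inequality gives
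\begin{equation}\label{eq:beckner}
\iint a(x)\,b(x')\,P_r(x,x')\,du(x)\,du(x')\le\|a\|_{1+r}\|b\|_{1+r}.
\end{equation}

\begin{proof}
We may assume $\varepsilon\le1/50$, since otherwise the claim is trivial.

\textbf{Truncation.} Let $\Gamma=2(1+\gamma)/\varepsilon$. Since $p\log p\ge-1$,
\[
\int(p-e^{\Gamma/2})_+\,dz\le\frac2\Gamma\int p\,(\log p)_+\,dz\le\varepsilon .
\]
Define $g_0$ by capping $p$ at $e^{\Gamma/2}$ and, for each mark, spreading the removed mass uniformly. Then $\|p-g_0\|_1\le2\varepsilon$, $g_0\le e^{\Gamma/2}+1\le e^\Gamma$, and $g_0\le p+1$. The last bound and convexity of $v\log v$ give
\[
\int g_0\log g_0\le\int(p+1)\log(p+1)\le\gamma+2 .
\]

\textbf{Averaging the sample size.} For a density $g$, set
\[
\J(g)=\frac1\varepsilon\int_{1-\varepsilon}^1\I(\sigma tg)\,d\sigma,\qquad\text{so that}\quad0\le\I(tg)-\J(g)\le\varepsilon Bt .
\]
The second derivative of $\J$ has kernel $-\bar K_g$, where $\bar K_g=\varepsilon^{-1}\int_{1-\varepsilon}^1\sigma^2t^2K_{\sigma tg}\,d\sigma$ is symmetric. We have $t\int K_{\sigma tg}(z,z')g(z')\,dz'=-\partial_\sigma\varphi_{\sigma tg}(z)$ and $0\le\varphi\le B$. Therefore
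\begin{equation}\label{eq:row}
0\le\bar K_g\le Bt^2\qquad\text{and}\qquad\int\bar K_g(z,z')\,g(z')\,dz'\le\frac{Bt}\varepsilon\quad\text{for every }z .
\end{equation}

\textbf{The heat flow.} Let $g_\tau=e^{\tau\Delta}g_0$, where the spherical Laplacian $\Delta$ acts on $x$. For $\tau>0$ the density $g_\tau$ is smooth, positive and at most $e^\Gamma$. It converges in $L^1$ to $g_0$ as $\tau\to0$ and to $1$ as $\tau\to\infty$. Let $\Phi(g)=\int|\nabla g|^2/g\,dz$ be the Fisher information, with $\nabla$ the spherical gradient. De Bruijn's identity $\frac d{d\tau}\int g_\tau\log g_\tau=-\Phi(g_\tau)$ gives
\begin{equation}\label{eq:bruijn}
\int_0^\infty\Phi(g_\tau)\,d\tau\le\gamma+2 .
\end{equation}

The operators $L_{ij}=x_i\partial_j-x_j\partial_i$ generate rotations, and $\Delta=\sum_{i<j}L_{ij}^2$. Rotating $g=g_\tau$ in the $(i,j)$ plane does not change $\J(g)$. Differentiating twice in the angle, we obtain
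\[
D\J(g)[L_{ij}^2g]=\iint\bar K_g(z,z')\,L_{ij}g(z)\,L_{ij}g(z')\,dz\,dz' .
\]
Summing over $i<j$ yields
\begin{equation}\label{eq:ward}
\frac d{d\tau}\J(g_\tau)=\iint\bar K_g(z,z')\,\omega(z,z')\,dz\,dz',
\end{equation}
where, by the Binet--Cauchy identity,
\[
\omega(z,z')=\sum_{i<j}L_{ij}g(z)L_{ij}g(z')=\ip x{x'}\ip{\nabla g(z)}{\nabla g(z')}-\ip x{\nabla g(z')}\ip{x'}{\nabla g(z)} .
\]
Since $\sum_{i<j}(L_{ij}g)^2=|\nabla g|^2$, we always have $|\omega|\le|\nabla g(z)||\nabla g(z')|$.

\textbf{Nearly orthogonal pairs.} Set
\[
L=2\log(Td),\qquad r=\sqrt{L/d},\qquad\rho=\frac{2\Gamma}d+\frac{3r}2,\qquad\theta^2=\frac{2\Gamma+4L}d .
\]
Note that $(1+\gamma)r=\sqrt2\,\varepsilon^2$, so $r\le1/2$. Let $e(z)$ be the unit vector along $\nabla g(z)$, or any fixed unit vector where the gradient vanishes. Call $(z,z')$ \emph{good} if
\[
|\ip x{x'}|\le\rho,\qquad|\ip{x'}{e(z)}|\le\theta,\qquad|\ip x{e(z')}|\le\theta .
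\]
On good pairs,
\[
|\omega|\le(\rho+\theta^2)|\nabla g(z)||\nabla g(z')|\le\frac{\rho+\theta^2}2\left(\frac{|\nabla g(z)|^2}{g(z)}\,g(z')+\frac{|\nabla g(z')|^2}{g(z')}\,g(z)\right).
\]
By~\eqref{eq:row} and symmetry, their contribution to~\eqref{eq:ward} is at most $(\rho+\theta^2)Bt\,\Phi(g)/\varepsilon$ in absolute value.

\textbf{The remaining pairs.} We bound the integral of $|\nabla g(z)||\nabla g(z')|$ over the pairs that violate each condition. For fixed $z$, Cauchy--Schwarz and the cap bound give
\[
\int_{|\ip{x'}{e(z)}|>\theta}|\nabla g(z')|\,dz'\le\sqrt{\Phi(g)}\,\bigl(2e^{\Gamma-d\theta^2/2}\bigr)^{1/2}=\sqrt{2\Phi(g)}\,e^{-L}.
\]
Also $\int|\nabla g|\le\sqrt{\Phi(g)}$. So the second and third conditions each account for at most $\sqrt2\,e^{-L}\Phi(g)$.

For the first condition, $1+v\le e^v$ gives $P_r(x,x')\ge\frac34\exp(dr\ip x{x'}-dr^2/2)$. Hence
\[
1\{|\ip x{x'}|>\rho\}\le\tfrac43\,e^{-dr\rho+dr^2/2}\bigl(P_r(x,x')+P_r(x,-x')\bigr),
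\]
and the exponent equals $-2r\Gamma-L$. Let $a(x)$ be the average of $|\nabla g(x,m)|$ over the marks. By Jensen's and H\"older's inequalities, and because $\|g\|_1=1$ and $g\le e^\Gamma$,
\[
\|a\|_{1+r}^2\le\|\nabla g\|_{1+r}^2\le\Phi(g)\,\|g\|_{(1+r)/(1-r)}\le\Phi(g)\,e^{2r\Gamma}.
\]
By~\eqref{eq:beckner}, the first condition accounts for at most $\frac83e^{-L}\Phi(g)$. Since $\frac83+2\sqrt2<6$ and $\bar K_g\le Bt^2$, we conclude that
\[
\Bigl|\frac d{d\tau}\J(g_\tau)\Bigr|\le Bt\Bigl(\frac{\rho+\theta^2}\varepsilon+6te^{-L}\Bigr)\Phi(g_\tau).
\]

\textbf{Integration.} We have $\rho+\theta^2\le4\Gamma/d+7r/2$ and $(1+\gamma)^2/d\le\varepsilon^4$. Consequently
\[
(\gamma+2)(\rho+\theta^2)\le16\varepsilon^3+7\sqrt2\,\varepsilon^2\le11\varepsilon^2,\qquad6(\gamma+2)te^{-L}\le\frac{12(1+\gamma)}{d^2}\le12\varepsilon^2\le\varepsilon .
\]
With~\eqref{eq:bruijn} this gives $|\J(g_0)-\J(1)|\le12\varepsilon Bt$. Undoing the averaging costs $\varepsilon Bt$ and undoing the truncation costs $2\varepsilon Bt$. The total is $15\varepsilon Bt$, which proves the lemma.
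\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
\textbf{The distribution.} Let $p$ be the law of $g/|g|$, where $g\sim N(\mu e_1,\mathrm{Id})$ and $\mu^2=2c\sqrt d$. Data processing gives $\KL(p\|u)\le\mu^2/2=c\sqrt d$. For an independent copy $g'$, the variable $\ip g{g'}/\sqrt d$ converges in law to $N(2c,1)$. So there is $\beta=\beta(c)>0$ such that, for large $d$, two draws from $p$ have positive inner product with probability at least $1/2+\beta$. Under $u$ this probability is $1/2$. Fix such a $d$, fix $n\ge2$, and let $\tau=1/\lceil12/\beta\rceil$.

\textbf{Encoding the sign.} Partition $\X$ into $N$ measurable cells whose diameters tend to zero as $N\to\infty$, and pick a point $v_i$ in each cell. For $i\ne j$ let $E_{ij}=1\{\ip{v_i}{v_j}>0\}$. Let $V$ be the vector space over $\mathbb{F}_3$ with basis $(e_s)_{s\in\{0,1\}^N}$, and define linear maps by
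\[
G_ie_s=(-1)^{\sum_{j<i}E_{ij}s_j}\,e_{s\oplus i},
\]
where $s\oplus i$ is $s$ with bit $i$ flipped. Then $G_i^2=\mathrm{Id}$ and $G_iG_j=(-1)^{E_{ij}}G_jG_i$.

For a set $S$ of cells, let $\kappa(S)\in[0,1]$ be the rank of $w\mapsto((\mathrm{Id}+G_i)w)_{i\in S}$ divided by $2^N$. The kernel of this map is the common $(-1)$-eigenspace of the $G_i$, $i\in S$. Each $G_i$ swaps basis vectors in pairs up to sign, so $\kappa(\{i\})=1/2$. Two anticommuting involutions have no common eigenvector. Two commuting ones act on the span of $e_s,G_ie_s,G_je_s,G_iG_je_s$ as the regular representation of the Klein four-group, in which the common $(-1)$-eigenspace is a line. Therefore
\begin{equation}\label{eq:pair}
\kappa(\{i,j\})=\tfrac34+\tfrac14E_{ij}.
\end{equation}

\textbf{The prior.} For each $\sigma\in\{1,\dots,n/\tau\}^N$, draw an independent uniform $w_\sigma\in V$. The label of cell $i$ is the list of the vectors $(\mathrm{Id}+G_i)w_\sigma$ over all $\sigma$ with $\sigma_i=1$. Draw an independent uniform rotation $U$, and let $f^*(x)$ be the label of the cell containing $Ux$. This prior is isotropic.

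The labels of a set $S$ of cells have entropy $\Lambda\,\E\kappa(S')$, where $\Lambda=(2n/\tau)^N\log3$ and $S'$ keeps each element of $S$ independently with probability $\tau/n$. Revealing the cells of $n$ rotated inputs changes the entropy of their labels by at most $n\log N=o(\Lambda)$. As $N\to\infty$, with probability tending to one, these cells are distinct and $E$ records the signs of the inner products of the inputs.

The number $J$ of inputs kept is binomial with parameters $n$ and $\tau/n$. Thus $\Pr(J=2)\ge\tau^2/8$ and $\Pr(J\ge3)\le\tau^3/6$. The event $J\le1$ contributes equally under $p$ and $u$. By~\eqref{eq:pair},
\[
\liminf_{N\to\infty}\frac{I(p^n)-I_n}\Lambda\ge\frac{\tau^2}8\cdot\frac\beta4-\frac{\tau^3}6\ge\frac{\tau^2\beta}{64}.
\]
Since $0<I_n\le(1+o(1))\Lambda$, a large $N$ gives $I(p^n)\ge(1+c')I_n$ with $c'=\tau^2\beta/128$. Replacing $E_{ij}$ by $1-E_{ij}$ reverses the sign of the contribution from $J=2$ and gives $I(p^n)\le(1-c')I_n$.
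\end{proof}

\section{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

\begin{proof}
Draw $w\sim N(0,d^2\,\mathrm{Id})$ and, independently, $b$ uniform on $[0,1]$. Let $f^*(x)=1$ if the phase $\ip wx+b$ has fractional part below $1/2$, and $f^*(x)=0$ otherwise. Let $p$ be uniform on the slab $|x_1|\le d^{-4}$. Under $u$, the density of $x_1$ is nonincreasing in $|x_1|$. So the slab has measure at least $d^{-4}$, and $p\in\Q_{4\log d}$.

Setting $w_1$ to zero changes a given training label with probability at most $2\E|w_1x_1|\le2d^{-3}$. Up to a change of $2/d$ in the error, we may therefore assume that the learner's data are independent of $w_1$. Given a test input $x$ and all parameters other than $w_1$, the phase is Gaussian with standard deviation $d|x_1|$. Under $u$ this tends to infinity in probability. Shifting the phase by $1/2$ flips the label but changes the law of the phase by $o(1)$ in total variation. Hence $R_{01}(p^n;u)\to1/2$.

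Next, round $b$ and the coordinates of $w$ to multiples of $d^{-4}$. The rounded parameters have entropy $O(d\log d)$. They change each phase by at most $(\sqrt d+1)d^{-4}$, so they predict each label except with probability $O(d^{-7/2})$. It follows that $I_n=O(d\log d)$ and $R_n\le I_n/n\to0$. For deterministic labels $R_{01}\le\Rce$, because $1-\max_yP(y)\le H(P)$ for every distribution $P$. This proves the first limit. The third follows from Theorem~\ref{thm:finetune}, since $\eta=O(d^{-1/8}\log d)$ and so $\eta I_n/k\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finetune}}\label{app:finetune}

\begin{proof}
By~\eqref{eq:curve} and concavity of $j\mapsto I(p^nq^j)$,
\[
\frac{I(p^nq^{2k})-I(p^nq^k)}k\le\Rce(p^nq^k;q)\le\frac{I(p^nq^k)-I(p^n)}k .
\]
By Theorem~\ref{thm:main}, up to an error $C\eta I_n/k$, the left side is $(I_{n+2k}-I_{n+k})/k\ge R_{n+2k}$ and the right side is $(I_{n+k}-I_n)/k\le R_n$. Finally, the chain rule gives
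\[
\E\,\KL(\pi_{\mathrm{fine}}\|\pi_{\mathrm{pre}})=I(p^nq^k)-I(p^n)\le kR_n+C\eta I_n,
\]
and $R_n\le I_n/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dd}}\label{app:dd}

We first show that the law of the posterior predictive distribution is universal. Let $Z_j$ be a training set of type $p^nq^j$. Fix $\ell\ge1$, and assume that $\ell=1$ or $q=u$. Let $P_j$ be the posterior law, given $Z_j$, of the labels at $\ell$ fresh inputs from $q$. It is a random point of the probability simplex over $\Y^\ell$. A bar denotes the same object for $p=q=u$. We write $\operatorname{avg}_j$ for the average over either of the windows $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. All $o(1)$ terms refer to $\eta\to0$ and are uniform in $n,d,\gamma,p,q$ and the prior.

\begin{lemma}\label{lem:probe}
For every continuous function $g$ on the simplex, $\operatorname{avg}_j\E g(P_j)=\operatorname{avg}_j\E g(\bar P_j)+o(1)$.
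\end{lemma}

\begin{proof}
Fix $w:\Y^\ell\to[0,1]$. A \emph{probe} consists of $\ell$ fresh inputs from $q$ and one bit, which equals $1$ with probability $w(y)$, where $y$ is the tuple of their labels. Let $A(j,i)$ be the information about $f^*$ in $Z_j$ together with $i$ independent probes. With $B=\log|\Y|$, we claim that for $\eta\le1$,
\begin{equation}\label{eq:probe}
|A(j,i)-\bar A(j,i)|\le C\eta Bn\qquad(j\le2n,\ i\le n).
\end{equation}
If $q=u$, apply Lemma~\ref{lem:core} to the information conditional on the probes, which is $B$-admissible. If $\ell=1$, apply it with two marks, one for examples and one for probes. In both cases take $T=4n$, so that $\varepsilon\le C\eta$. Replacing the Poisson counts by their means costs $O(B\sqrt n)$, which proves~\eqref{eq:probe}.

Let $h_2$ be the binary entropy and put $m(j)=\E\,h_2(\ip w{P_j})$. This is the conditional entropy of a probe's bit given its inputs and $Z_j$. It is therefore nonincreasing in $j$ and lies in $[0,\log2]$. The conditional entropy of the bit given its inputs and $f^*$ is $c_w=\E\,h_2(w(y))$. We have $c_w=\bar c_w$, trivially if $q=u$ and by isotropy if $\ell=1$. Since $i$ probes can be simulated from $\ell i$ labeled examples from $q$, the chain rule gives
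\[
m(j+\ell i)\le\frac{A(j,i)-A(j,0)}i+c_w\le m(j).
\]
The same holds with bars. Taking $i=\lceil\sqrt\eta\,n\rceil$ and using~\eqref{eq:probe}, we get
\[
m(j+\ell i)\le\bar m(j)+CB\sqrt\eta,\qquad\bar m(j+\ell i)\le m(j)+CB\sqrt\eta .
\]
Shifting a window by $\ell i$ changes the average of $m$ or $\bar m$ by at most $\ell i/k=o(1)$. This proves the lemma for $g(P)=h_2(\ip wP)$.

The functions $g$ for which the lemma holds form a linear space that is closed under uniform limits. For $a\in(0,1)$ and any vector $v$, this space contains $h_2(a+b\ip vP)$ for all small $b$. It thus contains every derivative $h_2^{(s)}(a)\ip vP^s$ at $b=0$. As $h_2$ is not a polynomial, for each $s$ some $a$ has $h_2^{(s)}(a)\ne0$. Powers of linear forms span all polynomials, so the Stone--Weierstrass theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
\textbf{Classification error.} Take $\ell=1$ and $g(P)=1-\max_yP(y)$. Lemma~\ref{lem:probe} gives
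\[
\operatorname{avg}_jR_{01}(p^nq^j;q)=\operatorname{avg}_jR_{01}(u^{n+j};u)+o(1).
\]
Optimal risks are nonincreasing in $j$, because a learner may ignore data. The first window therefore gives the claimed upper bound, and the second gives the lower bound.

\textbf{DD risk.} Let $q=u$, and write $\mathrm{err}(f)$ for the error of $f$ under $u$. As observed in~\cite{loukas},
\[
r_{\mathrm{dd}}(f;\gamma')=\psi(\mathrm{err}(f)),\qquad\psi(a)=\max\{b\in[0,1]:\KL(\mathrm{Ber}(b)\|\mathrm{Ber}(a))\le\gamma'\}.
\]
Indeed, data processing gives the upper bound, and it is attained by a density that is constant on the error set and on its complement. The function $\psi$ is concave by joint convexity of relative entropy, and nondecreasing since it is maximal at $1$. It is therefore continuous on $(0,1]$. It is also continuous at $0$, because $\psi(a)\le(\gamma'+\log2)/\log(1/a)$.

Let $e_j=\int\bigl(1-\max_y\Pr(f^*(x)=y\mid Z_j)\bigr)\,du(x)$, the smallest value of $\E[\mathrm{err}(f)\mid Z_j]$. The moment $\E\,e_j^\ell$ equals $\E g(P_j)$, where $g$ is the product, over the $\ell$ marginals of $P_j$, of one minus the largest probability. Lemma~\ref{lem:probe} and polynomial approximation of $\psi$ give
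\begin{equation}\label{eq:psi}
\operatorname{avg}_j\E\psi(e_j)=\operatorname{avg}_j\E\psi(\bar e_j)+o(1).
\end{equation}
By Jensen's inequality, $\Rdd(p^nu^j;\gamma')\le\E\psi(e_j)$.

For the converse, let $f$ be any classifier computed from $Z_j$; randomization cannot lower a Bayes risk. Let $y,y'$ be the labels at two fresh uniform inputs $x,x'$. The conditional variance of $\mathrm{err}(f)$ is the average conditional covariance of the mistakes at $x$ and $x'$. By Pinsker's and Jensen's inequalities,
\[
\E\operatorname{Var}(\mathrm{err}(f)\mid Z_j)\le\sqrt{I(y;y'\mid Z_j,x,x')}=\sqrt{\Rce(p^nu^j;u)-\Rce(p^nu^{j+1};u)} .
\]
The differences telescope, so the right side has average at most $\sqrt{\log|\Y|/k}$ over a window. This is $o(1)$ since $k\ge\delta n\ge\delta/\eta^2$. The conditional mean of $\mathrm{err}(f)$ is at least $e_j$, and $\psi$ is nondecreasing and uniformly continuous. Hence
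\[
\operatorname{avg}_j\Rdd(p^nu^j;\gamma')=\operatorname{avg}_j\E\psi(e_j)+o(1).
\]
The same holds for $p=u$. Combining this with~\eqref{eq:psi} and using the two windows as before proves the second pair of inequalities.
\end{proof}

\end{document}
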